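# An isotonic online Benjamini–Hochberg procedure with optimal logarithmic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Xu and Ramdas proposed online multiple testing with accept-to-reject changes (ARC), in which a hypothesis may be rejected at any time after its arrival but no rejection is ever withdrawn. We determine what this restriction costs, compared with rerunning the offline Benjamini–Hochberg (BH) procedure at every step. We construct an ARC procedure that needs no horizon and no tuning, and that controls the false discovery rate (FDR) at every fixed time under independence. At time $t$, it makes in expectation at most $O(\log t)$ fewer true discoveries than offline BH, uniformly over a class of dense and sparse two-groups models. We prove that no valid ARC procedure improves on this rate. Late rejections are essential: if decisions become final after a bounded delay, every valid procedure loses polynomially many discoveries. Validity follows from a general result that allows the reward for a discovery to be invested in past hypotheses as well as future ones.

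## 1 Introduction

Hypotheses $H_1,H_2,\dots$ arrive one at a time, with p-values $P_1,P_2,\dots$. Write $I_0$ for the indices of the true hypotheses, so that $\mathbb P(P_i\le x)\le x$ for $i\in I_0$, and let $[t]=\{1,\dots,t\}$. We fix a level $\alpha\in(0,1/2]$.

An analyst who is free to change any decision could report at time $t$ the BH set $R_t^{\rm BH}$ [2]. This is the largest $R\subseteq[t]$ such that $P_i\le\alpha|R|/t$ for all $i\in R$. These sets are not nested, so some announced discoveries would later be withdrawn. We ask how many discoveries it costs never to withdraw one.

### 1.1 Online ARC procedures and offline BH

Following Fischer, Xu and Ramdas [4], an *online ARC procedure* is a sequence $R_1\subseteq R_2\subseteq\cdots$ in which $R_t\subseteq[t]$ is determined by $P_1,\dots,P_t$. Our lower bounds also allow external randomization.

The online BH procedure of [4] fixes weights $\gamma_i$ that sum to one. It reports the largest $R\subseteq[t]$ with $P_i\le\alpha\gamma_i|R|$ for all $i\in R$. Equal weights on $[K]$ reproduce BH at one prespecified time $K$. On an unending stream, however, it typically finds a vanishing fraction of the discoveries of BH (Remark 1).

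This leaves two questions open. Can one ARC procedure keep up with BH at all times? And does the freedom to reject late provide power that no choice of weights can provide?

### 1.2 Problem setup

Let ${\rm FDP}_t=|R_t\cap I_0|/(|R_t|\vee1)$, and define
$$
{\rm OnlineFDR}=\sup_t\mathbb E[{\rm FDP}_t],\qquad {\rm SupFDR}=\mathbb E\big[\sup_t{\rm FDP}_t\big].
$$
By *independence* we mean that the null p-values are independent of each other and of the non-null p-values. A procedure is *valid* if ${\rm OnlineFDR}\le\alpha$ under independence.

We measure power in *two-groups models*. Here the hypotheses and their p-values are i.i.d., each hypothesis is true with probability $\pi_0$, and null p-values are uniform. Let $G$ be the marginal distribution function of $P_i$. The *regret* at time $t$ is
$$
{\rm Reg}_t=\mathbb E|R^{\rm BH}_t\setminus I_0|-\mathbb E|R_t\setminus I_0|.
$$
From now on we use the decreasing sequence
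$$
\gamma_t=\frac1{\log_2(t+1)}-\frac1{\log_2(t+2)}\asymp\frac1{t\log^2(t+1)},
$$
which sums to one. We write $\kappa\ge2$ for a numerical constant that is fixed in Appendix A.2.

**Definition 1.** Let $\delta\in(0,1/2]$ and $t\ge2$. A two-groups model is *$\delta$-regular at time $t$* if $G$ is concave on $[0,\infty)$, $\pi_0\ge\delta$, some $\tau>0$ solves $\tau=\alpha G(\tau)$, and the following hold for $h(x)=G(\tau x)/G(\tau)$.

- **(R1)** $h$ is differentiable at $1$, and $h(x)\ge1+h'(1)(x-1)-(x-1)^2/\delta$ for all $x\ge0$.
- **(R2)** $h(\delta)\ge\kappa\delta$.
- **(R3)** $tG(\alpha\gamma_t)\ge\kappa\log t$.

The number $\tau$ is the population threshold of BH. Condition (R1) bounds the curvature there, and (R2) asks for a high concentration of p-values well below it. Condition (R3) asks that a Bonferroni-type threshold yield logarithmically many discoveries. The threshold $\tau$ may tend to zero as $t$ grows.

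**Example 1.** (a) Suppose that $\pi_0>0$, that $G$ is concave and $C^2$ on $(0,1)$, and that $G(u)/(u\log^3(1/u))\to\infty$ as $u\to0$. Then the model is $\delta$-regular at all large $t$, for some $\delta$. This covers one-sided Gaussian tests with any positive shift and any $\pi_0\in(0,1)$.

(b) Take Gaussian shifts $\sqrt{2r\log t}$ with non-null proportion $t^{-\beta}$, where $0<\beta<1$ and $r>(1-\sqrt{1-\beta})^2$. Then $tG(\alpha\gamma_t)$ grows polynomially. By Mills' ratio, $h(x)$ converges locally on $(0,\infty)$, with two derivatives, to $\alpha x+(1-\alpha)x^b$ for some $b\in[0,1)$. Hence one $\delta$ again serves for all large $t$.

The *worst-case regret* $\overline{\rm Reg}_n$ of a procedure is the supremum of ${\rm Reg}_t$ over all $t\le n$ and all models that are $\delta$-regular at time $t$.

**Remark 1.** In Example 1(a), BH makes order $t$ discoveries. If $G(0)=0$, then online BH with any weights $(\gamma_i')$ makes in expectation at most
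$$
\sum_{i\le t}G(\alpha t\gamma'_i)\le\sqrt t+t\,G\Big(\alpha\sum_{i>\sqrt t}\gamma'_i\Big)=o(t)
$$
discoveries, by Jensen's inequality. Its regret is therefore linear.

### 1.3 Our contributions

We introduce the *isotonic online BH procedure*, show that it is valid, and bound its regret by $C\log t$ (Section 3). We then prove a matching lower bound (Section 4). For every sufficiently small $\delta$, these results give
$$
\inf_{\text{valid online ARC procedures}}\overline{\rm Reg}_n=\Theta(\log n).
$$
We also show that decision deadlines rule out this rate. Table 1 summarizes the results.

| Permitted changes of decision | Smallest worst-case regret up to time $n$ |
|---|---|
| Any change | at most $0$, by rerunning BH |
| Accept-to-reject, at any time | $\Theta(\log n)$ (Theorems 3.2 and 4.1) |
| Accept-to-reject, within $D$ steps | at least $c\min\{n^{1/7},\sqrt{n/(D+1)}\}$ (Theorem 4.2) |

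*Table 1: The cost of restricting changes of decision, for valid procedures.*

Along the way, we prove OnlineFDR and SupFDR bounds for a general class of ARC procedures (Section 2). The class contains LORD, for which [4] lists such a SupFDR bound as unknown.

### 1.4 The LORD algorithm

Our construction builds on alpha-investing [6], and in particular on LORD [10] in the form given by Ramdas et al. [17]. LORD uses levels that increase with the set of past rejections and that sum to at most $\alpha(|R_t|\vee1)$.

Fischer et al. [4] observed that online BH obeys the same budget, and argued that the two procedures should therefore have similar power. Our results show that it matters greatly where the budget can be spent. A fully online rule must either hold a surplus in reserve or spend it on the next few hypotheses. An ARC rule can spread it over the past.

## 2 Online ARC investing rules

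**Definition 2.** An *investing rule* is a family of functions $a_{i,t}:2^{[t]}\to[0,1]$, $1\le i\le t$, with two properties.

- **(M)** $a_{i,s}(R)\le a_{i,t}(R')$ whenever $i\le s\le t$, $R\subseteq[s]$ and $R\subseteq R'\subseteq[t]$.
- **(B)** $\sum_{i\le t}a_{i,t}(R)\le\alpha(|R|\vee1)$ for all $R\subseteq[t]$.

Call $R\subseteq[t]$ *closed at time $t$* if it contains every $i\le t$ with $P_i\le a_{i,t}(R)$. By (M), intersections of closed sets are closed. The rule reports the smallest closed set $R_t$.

The set $R_t\cap[t-1]$ is closed at time $t-1$, so this is an online ARC procedure. To compute $R_t$, start from $R=R_{t-1}$ and add indices with $P_i\le a_{i,t}(R)$ until none is left. When $t$ is fixed we write $a_i=a_{i,t}(R_t)$. Then $R_t=\{i\le t:P_i\le a_i\}$.

### 2.1 OnlineFDR control under independence

Unlike the levels of LORD, $a_i$ may depend on $P_i$ and on later p-values. The following lemma removes the dependence on $P_i$.

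**Lemma 2.1.** Let $R^{-i}$ and $R^{+i}$ be the sets reported at time $t$ when $P_i$ is replaced by $2$ and by $0$, respectively. Put $c_i=a_{i,t}(R^{-i})$. If $P_i>c_i$, then $R_t=R^{-i}$ and $i\notin R_t$. If $P_i\le c_i$, then $R_t=R^{+i}$ and $i\in R_t$. Moreover $R^{-i}\subseteq R^{+i}$, so $c_i\le a_i$, with equality when $i\notin R_t$.

*Proof.* A set that is closed for the actual p-values is also closed when $P_i=2$. Hence every closed set contains $R^{-i}$. If $P_i>c_i$, then $R^{-i}$ is itself closed, and it does not contain $i$. If $P_i\le c_i$, then every closed set contains $i$ by (M). In that case the family of closed sets does not depend on the value of $P_i$. ∎

**Theorem 2.2.** Every investing rule is valid.

*Proof.* The pair $(c_i,R^{+i})$ is a function of the other p-values. By Lemma 2.1 and (B),
$$
\mathbb E[{\rm FDP}_t]=\sum_{i\in I_0\cap[t]}\mathbb E\frac{\mathbb 1\{P_i\le c_i\}}{|R^{+i}|}\le\sum_{i\in I_0\cap[t]}\mathbb E\frac{c_i}{|R^{+i}|}\le\mathbb E\frac{\sum_{i\le t}a_i}{|R_t|\vee1}\le\alpha.\qquad∎
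$$

In a two-groups model the same computation gives $\mathbb E[{\rm FDP}_t]\le\pi_0\alpha$, which is the FDR of BH. Thus the power obtained below does not come from a larger error rate.

### 2.2 SupFDR control under independence

**Proposition 2.3.** Suppose that all levels of an investing rule are at most $\alpha$, and let $\alpha'=-\log(1-\alpha)$. Under independence, ${\rm SupFDR}\le\alpha'(1+\log(1/\alpha'))$.

*Proof.* Condition on the non-null p-values. The computation of $R_1,R_2,\dots$ is a sequence of questions "is $P_i\le a$?". For each $i$ they are asked at nondecreasing levels, until the answer is yes.

Let $\Pi$ be a unit-rate Poisson process, and let $F_i$ be the distribution function of a null $P_i$. When its level rises from $a$ to $a'$, use up the next stretch of $\Pi$ of length
$$
\log\frac{1-F_i(a)}{1-F_i(a')},
$$
with $F_i(a)$ replaced by $0$ at the first question. Answer yes if this stretch contains a point. This reproduces the joint law of all answers.

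The length used by time $t$ is at most $\sum_i-\log(1-a_i)\le\alpha'(|R_t|\vee1)$, by convexity and (B). Hence
$$
\sup_t{\rm FDP}_t\le1\wedge\alpha'\sup_{u>0}\Pi(u)/u.
$$
The process $\Pi(u)/u$ is a reverse martingale with mean one, so its supremum exceeds $x$ with probability at most $1/x$. Therefore ${\rm SupFDR}\le\int_0^1(1\wedge\alpha'/x)\,dx$, which is the claim. ∎

Since $\alpha'=\alpha+O(\alpha^2)$, this agrees to first order with the bound for online BH in [4]. The proposition applies to LORD and to the procedure of the next section.

## 3 The isotonic online BH procedure

The levels are defined in two steps. For $R\subseteq[t]$, let $N_j=|R\cap[j]|\vee1$ and put
$$
U_s=1+\sum_{j\le s}\gamma_j(e^{N_j}-1),\qquad y_s=\alpha\log\frac{U_s}{U_{s-1}}.
$$
The sequence $(y_s)$ spends all of the budget except a logarithmic reserve, but it fluctuates strongly. We therefore replace it by its nonincreasing least-squares fit,
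$$
a_{i,t}(R)=\min_{u\le i}\ \max_{i\le v\le t}\ \frac{y_u+\dots+y_v}{v-u+1}.\tag{1}
$$
This fit moves spending only towards earlier hypotheses, which is what the ARC setting permits. It can be computed in linear time by pooling adjacent violators. The *isotonic online BH procedure* reports the smallest closed set for the levels (1).

We use the following standard facts [18]. The values (1) are the slopes of the least concave majorant of $s\mapsto\alpha\log U_s$ on $\{0,\dots,t\}$. They satisfy $a_1\ge\dots\ge a_t\ge\min_sy_s$. Call $s$ a *break* if $s\in\{0,t\}$ or $a_s>a_{s+1}$. At a break,
$$
\sum_{i\le s}a_i=\alpha\log U_s,\qquad y_s\ge a_s\ \ (s\ge1),\qquad y_{s+1}\le a_{s+1}\ \ (s<t).\tag{2}
$$

### 3.1 FDR control

**Proposition 3.1.** The levels (1) form an investing rule and lie in $[\alpha\gamma_t/2,\alpha]$. Hence isotonic online BH is valid and satisfies the bound of Proposition 2.3.

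*Proof.* We have
$$
\frac{U_s-U_{s-1}}{U_{s-1}}=\frac{\gamma_s(1-e^{-N_s})}{(1-\sum_{j<s}\gamma_j)e^{-N_s}+\sum_{j<s}\gamma_je^{-(N_s-N_j)}}.
$$
Both $N_s$ and $N_s-N_j$ are nondecreasing in $R$, and therefore so is $y_s$. Formula (1) is nondecreasing in each $y_s$ and in $t$. This proves (M).

For $s\ge1$,
$$
\gamma_se^{N_s}\le U_s\le e^{N_s}.\tag{3}
$$
With (2), this gives (B). It also gives $a_1=\max_v\alpha\log(U_v)/v\le\alpha$ and $y_s\ge\alpha(U_s-U_{s-1})/U_s\ge\alpha\gamma_s/2$. ∎

Call $I\subseteq[t]$ a *band* if it consists of all $i$ whose level $a_i$ lies in a given interval. A band runs from one break to another. By (3), the difference $\log U_s-|R_t\cap[s]|$ lies in $[\log\gamma_t,1]$ for $0\le s\le t$. So every band satisfies
$$
\Big||R_t\cap I|-\sum_{i\in I}\frac{a_i}\alpha\Big|\le\lambda,\qquad\lambda:=1+\log(1/\gamma_t)=O(\log t).\tag{4}
$$
The BH levels satisfy (4) with $\lambda=0$. Our procedure thus solves the BH equation on every band, up to a logarithmic error.

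### 3.2 Logarithmic regret

**Theorem 3.2.** There is a constant $C$, depending only on $\delta$, such that in every model that is $\delta$-regular at time $t$, isotonic online BH satisfies
$$
\big|\,\mathbb E|R_t|-\mathbb E|R_t^{\rm BH}|\,\big|\le C\log t\qquad\text{and}\qquad{\rm Reg}_t\le C\log t.
$$

In this subsection and in Appendix A, constants depend only on $\delta$. Put
$$
\rho=G(\tau)=\tau/\alpha,\qquad k=t\rho,\qquad x_i=a_i/\tau,\qquad\psi(z)=\min(z^2,|z|).
$$
If $\alpha\gamma_t>\tau$, concavity would give $tG(\alpha\gamma_t)\le t\gamma_t\le1$, contradicting (R3). Hence $k\ge\kappa\log t\ge1$, and $x_i\le1/\rho\le t$.

By concavity, $h(x)$ lies between $x$ and $1$. By (R2), the chord of $h$ over $[\delta,1]$ has slope at most $1-\delta$. Thus $0\le h'(1)\le1-\delta$, and
$$
h(1+z)\le1+(1-\delta)z\quad(z\ge0),\qquad h(1-z)\ge1-(1-\delta)z\quad(0\le z\le1-\delta).\tag{5}
$$
By (R1), we also have
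$$
h(x)=1+h'(1)(x-1)+O(\psi(x-1)).\tag{6}
$$

The proof rests on three lemmas, which are proved in Appendix A. The second is the main step towards the third.

**Lemma 3.3.** $\mathbb E|R_t^{\rm BH}|=k+O(1)$ and $\mathbb E|R_t^{\rm BH}\setminus I_0|=(1-\pi_0\alpha)k+O(1)$.

**Lemma 3.4.** $\rho\,\mathbb E\,\#\{i\le t:a_i<\delta\tau\}=O(1)$.

**Lemma 3.5.** $\rho\,\mathbb E\sum_{i\le t}\psi(x_i-1)=O(\log t)$.

*Proof of Theorem 3.2.* Let $e_i=\mathbb 1\{i\in R_t\}-\rho x_i$. If $\varphi$ is nonnegative and monotone, each set $\{i:\varphi(x_i)>u\}$ is a band. Integrating (4) over $u$ gives
$$
\Big|\sum_i\varphi(x_i)e_i\Big|\le\lambda\sup\varphi.\tag{7}
$$

Take $\varphi(x)=1/(1-\rho h(x))$ on $[0,1/\rho]$. Since $G(\alpha)\le1-\pi_0/2$, we have $1\le\varphi\le2/\delta$. By Lemma 2.1,
$$
\mathbb E\big[\varphi(x_i)\mathbb 1\{i\notin R_t\}\big]=\mathbb E\frac{\mathbb 1\{P_i>c_i\}}{1-G(c_i)}=1.
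$$
Equivalently, $\mathbb E[\varphi(x_i)(\mathbb 1\{i\in R_t\}-\rho h(x_i))]=0$. Summing over $i$ and comparing with (7) yields
$$
\rho\,\mathbb E\sum_i\varphi(x_i)(x_i-h(x_i))=O(\log t).
$$

We have $|\varphi(x)-\varphi(1)|=O(1\wedge|x-1|)$. Hence (6) gives
$$
\varphi(x)(x-h(x))=\varphi(1)(1-h'(1))(x-1)+O(\psi(x-1)).
$$
The coefficient of $x-1$ is at least $\delta$. Lemma 3.5 now shows that $\rho\,\mathbb E\sum_i(x_i-1)=O(\log t)$. By (4) with $I=[t]$,
$$
\mathbb E|R_t|=k+O(\log t).
$$

Finally, Lemma 2.1 and (B) give
$$
\mathbb E|R_t\cap I_0|=\pi_0\sum_i\mathbb Ec_i\le\pi_0\alpha(\mathbb E|R_t|+1).
$$
Therefore $\mathbb E|R_t\setminus I_0|\ge(1-\pi_0\alpha)k-O(\log t)$. Both claims follow from Lemma 3.3. ∎

## 4 Lower bounds

The following results concern all valid procedures. They do not assume monotonicity, a budget condition or the use of test levels. In both, $\delta\le\alpha/(4\kappa)$, and the constants $c>0$ and $n_0$ depend only on $\alpha$. The proofs are in Appendix B.

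### 4.1 The logarithm is unavoidable

**Theorem 4.1.** Every valid online ARC procedure has $\overline{\rm Reg}_n\ge c\log n$ for all $n\ge n_0$.

A procedure with small regret cannot stay safely below the unknown threshold $\tau$. It must therefore overshoot on every geometric time scale. Each overshoot costs a constant amount and cannot be undone.

**Remark 2.** In the models used for this bound, no valid procedure, even an offline one, beats BH by more than $O(1)$ expected true discoveries; see (12). So the lower bound measures the cost of irrevocability relative to the best offline procedure.

### 4.2 Late rejections are necessary

A procedure has *delay $D$* if the decision on $H_i$ never changes after time $i+D$. These are the decision deadlines of Fisher [5]. Fully online procedures have $D=0$.

**Theorem 4.2.** Every valid online ARC procedure with delay $D$ has, for all $n\ge n_0$,
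$$
\overline{\rm Reg}_n\ge c\min\big\{n^{1/7},\sqrt{n/(D+1)}\big\}.
$$

We have not optimized the exponents. The theorem shows that regret $O(\log n)$ requires a delay of order at least $n/\log^2n$.

## 5 Related literature

**ARC procedures and deadlines.** The setting and the online BH procedure are due to Fischer et al. [4]. Batching [23] and decision deadlines [5] are earlier relaxations of immediate decisions. Xu, Fischer and Ramdas [21] improve online e-BH under arbitrary dependence. To our knowledge, no earlier ARC procedure with finite-sample FDR control comes within a logarithmic number of discoveries of BH when the horizon is unknown.

**Power and regret.** Chen and Arias-Castro [3] show that LORD matches BH to first asymptotic order in sparse models. Gang, Sun and Wang [7] use estimated local FDRs, with asymptotic guarantees. The closest regret analysis is that of Ao et al. [1], who study immediate decisions with known posterior probabilities and a posterior FDR constraint. They obtain worst-case regret of order $\sqrt n$, and $O(\log^2n)$ for fixed discrete distributions. Our model is unknown, may be continuous, and plays no role in validity. Hao et al. [9] measure regret against an oracle that knows $I_0$. Nie and Wu [15] study the limits of offline FDR control.

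**Error control.** Theorem 2.2 extends the leave-one-out argument for monotone online rules [10, 17] to rules that revisit hypotheses. The smallest closed set parallels the sequential rejection principle of Goeman and Solari [8] for the familywise error rate. Time-uniform FDP bounds for online rules appear in [11, 22]. The form $\alpha(1+\log(1/\alpha))$ comes from Su [20].

**Isotonic pooling.** Li and Barber [13] use monotone weights in offline testing. Moving a resource in only one time direction resembles directional water-filling [16]. The logarithmic rate is suggested by the number of faces of the concave majorant of a random walk [19], and it has an analog in stochastic knapsack problems [14].

## 6 Conclusion

For independent p-values in regular models, never withdrawing a discovery costs $\Theta(\log n)$ true discoveries in the worst case. One explicit procedure attains this rate in dense and sparse models, with finite-sample FDR control. Making acceptances final as well costs polynomially many discoveries.

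The results have three limitations. First, our validity proof needs independence, whereas online BH is also valid under positive regression dependence. Second, the regret bound concerns i.i.d. streams, its constants are large, and (R3) eventually fails if $G$ has a bounded density. Third, neither BH nor our procedure adapts to $\pi_0$. We do not know whether logarithmic regret is attainable against an adaptive version of BH.

## References

[1] R. Ao, H. Chen, D. Simchi-Levi, F. Zhu. Bayesian online multiple testing: a resource allocation approach. arXiv:2402.11425.

[2] Y. Benjamini, Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.

[3] S. Chen, E. Arias-Castro. Sequential multiple testing. arXiv:1705.10190.

[4] L. Fischer, Z. Xu, A. Ramdas. An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683.

[5] A. Fisher. Online control of the false discovery rate under "decision deadlines". *AISTATS*, 2022.

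[6] D. Foster, R. Stine. α-investing. *JRSS B*, 2008.

[7] B. Gang, W. Sun, W. Wang. Structure-adaptive sequential testing for online false discovery rate control. *JASA*, 2023.

[8] J. Goeman, A. Solari. The sequential rejection principle of familywise error control. *Ann. Statist.*, 2010.

[9] Q. Hao, K. Zhou, F. Kong, H. Wei. A regret perspective on online multiple testing. arXiv:2605.13916.

[10] A. Javanmard, A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*, 2018.

[11] E. Katsevich, A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 2020.

[12] J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

[13] A. Li, R. Barber. Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *JRSS B*, 2019.

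[14] G. Lueker. Average-case analysis of off-line and on-line knapsack problems. *J. Algorithms*, 1998.

[15] Y. Nie, Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

[16] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, A. Yener. Transmission with energy harvesting nodes in fading wireless channels. *IEEE JSAC*, 2011.

[17] A. Ramdas, F. Yang, M. Wainwright, M. Jordan. Online control of the false discovery rate with decaying memory. *NeurIPS*, 2017.

[18] T. Robertson, F. Wright, R. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[19] E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 1954.

[20] W. Su. The FDR-linking theorem. arXiv:1812.08965.

[21] Z. Xu, L. Fischer, A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

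[22] Z. Xu, A. Ramdas. Dynamic algorithms for online multiple testing. *MSML*, 2022.

[23] T. Zrnic, D. Jiang, A. Ramdas, M. Jordan. The power of batching in multiple hypothesis testing. *AISTATS*, 2020.

---

Appendix A proves the three lemmas behind the regret bound. Appendix B constructs a family of hard models and proves both lower bounds.

## A Omitted proofs for isotonic online BH

Throughout, $\eta=\delta/2$, so that $(1-\delta)(1+\eta)\le1-\eta$.

### A.1 The power of offline BH

*Proof of Lemma 3.3.* Let $\hat k\ge1$ be the number of BH rejections when $P_1$ is replaced by $0$, and put $X=\hat k/k$. Let
$$
\nu(x)=1+\#\{2\le i\le t:P_i\le\tau x\}.
$$
Its mean lies in $[kh(x),kh(x)+1]$, and $\hat k$ is the largest $j\le t$ with $\nu(j/k)\ge j$. We claim that
$$
\mathbb P(|X-1|>z)\le Ce^{-ck\psi(z)}\qquad(z>0).\tag{8}
$$
We may assume $k\psi(z)\ge4/\delta$.

If $z\le1/2$ and $X<1-z$, then taking $j=\lceil(1-z)k\rceil$ shows that $\nu(1-z)<(1-z)k$. By (5), this is at least $\delta zk$ below the mean, so Chernoff's bound applies. The case $z=1/2$ covers the rest of the lower tail. The same argument gives $\mathbb P(R_t^{\rm BH}=\emptyset)\le Ce^{-ck}$.

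If $X>1+z$, put $z_l=(1+\eta)^lz$. Then $\nu(1+z_{l+1})\ge k(1+z_l)$ for some $l\ge0$. By (5), this is at least $\delta z_lk/4$ above the mean. Bernstein's inequality bounds its probability by $e^{-ck\psi(z_l)}$. Summing over $l$ proves (8). In particular, $\mathbb E(X-1)^2=O(1/k)$.

BH rejects $H_1$ exactly when $P_1\le\tau X$, and it then makes $\hat k$ rejections. By symmetry,
$$
\mathbb E|R_t^{\rm BH}|=k\,\mathbb Eh(X),\qquad\mathbb E|R_t^{\rm BH}\cap I_0|=\pi_0\alpha k\,\mathbb EX,\qquad\mathbb P(R_t^{\rm BH}\ne\emptyset)=\mathbb E\frac{h(X)}X.
$$
For $x\ge1/2$, (6) gives $h(x)/x=1-(1-h'(1))(x-1)+O((x-1)^2)$. On the event $\{X<1/2\}$, which has probability $O(e^{-ck})$, we have $h(X)/X\le k$. The third identity therefore gives $\mathbb EX=1+O(1/k)$. By (6), also $\mathbb Eh(X)=1+O(1/k)$. The first two identities finish the proof. ∎

### A.2 Few hypotheses receive a low level

The smallest closed set might stall, leaving many recent hypotheses at very low levels. We show that each drop of the level by a fixed factor requires its own interval with unusually few small p-values. We then count such chains of intervals, as in a Peierls argument.

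*Proof of Lemma 3.4.* A binomial variable $Z$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, and hence
$$
\mathbb P(Z\le z)\le e^{z-\mathbb EZ/2}.\tag{9}
$$
Choose numerical constants $\Gamma\ge1$ and $C_0$ such that, for all $t\ge2$,
$$
\gamma_j\le\Gamma\gamma_t\quad(t/2\le j\le t),\qquad\lambda':=\lambda+4\log t\le C_0\log t.
$$
Let $B=\lceil19\Gamma\rceil$, $q=e^{B-\kappa/(16B)}$ and $\sigma=\sum_{m\ge8}(m+2)q^m$. We fix $\kappa\ge\max(4B,272C_0)$ so large that $B(B+2)\sigma\le1/2$.

Put $v_l=\delta\tau B^{-l}$ and $s_l=\#\{i:a_i\ge v_l\}$. The band $I_l=(s_l,s_{l+1}]$ has levels in $[v_{l+1},v_l)$. By (R2) and concavity, $G(v_l)\ge\kappa v_l/\alpha$. Our goal is $\rho\,\mathbb E(t-s_0)=O(1)$.

*Step 1: with high probability, $s_0\ge t/2$.* Let $l^*$ be the least $l\ge0$ with $v_l<16\alpha\lambda'/t$. Then $l^*\le1+\log t$. Let $\mathcal E$ be the event that
$$
\#\{i\in I:P_i\le v\}\ge|I|G(v)/2-4\log t
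$$
for all intervals $I\subseteq[t]$ and all $v\in\{v_1,\dots,v_{l^*},\alpha\gamma_t/2\}$. By (9), $\mathbb P(\mathcal E^c)\le2/t$.

On $\mathcal E$, for $l<l^*$, inequality (4) gives
$$
\frac{\kappa v_l|I_l|}{2B\alpha}\le\frac{v_l|I_l|}\alpha+\lambda'.
$$
Thus $|I_l|\le\alpha\lambda'/v_l$, and these bands have total length at most $t/8$.

The remaining band $I=(s_{l^*},t]$ has levels in $[\alpha\gamma_t/2,v_{l^*})$. Since $G(\alpha\gamma_t/2)\ge G(\alpha\gamma_t)/2$, inequality (4) gives $|I|G(\alpha\gamma_t)/4\le17\lambda'$. By (R3), $|I|\le t/4$. Hence $s_0\ge t/2$ on $\mathcal E$.

In Steps 2 and 3, assume $t/2\le s_0<t$. Define $J$ by $s_J<t=s_{J+1}$. Let $g_l=\lceil\alpha/v_l\rceil\le2\alpha/v_l$ and $m_l=\lfloor|I_l|/g_l\rfloor$.

The increments $d_j=U_j-U_{j-1}=\gamma_j(e^{N_j}-1)$ satisfy
$$
d_{j'}\ge e^{N_{j'}-N_j}d_j/\Gamma\qquad(t/2\le j\le j'\le t).
$$
They also satisfy $d_j/U_j=1-e^{-y_j/\alpha}$. Fix $l\le J$ and write $s=s_l$ and $s'=s_{l+1}$. By (2), $y_s\ge v_l$, so $d_s\ge U_sv_l/(2\alpha)$.

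*Step 2: $m_l\ge8$ for $l<J$.* Here $s'<t$. By (2), $y_{s'+1}<v_l/B$, so $d_{s'+1}\le U_{s'+1}v_l/(B\alpha)$. On the other hand,
$$
U_{s'+1}=U_s+\sum_{j=s+1}^{s'+1}d_j\le\Gamma\Big(\frac{2\alpha}{v_l}+|I_l|+1\Big)d_{s'+1}.
$$
Since $v_l\le\alpha$, these bounds give $|I_l|\ge(B/\Gamma-3)\alpha/v_l\ge8g_l$.

*Step 3: if $m_l\ge8$, the first half of $I_l$ contains at most $Bm_l$ rejections.* Let $M$ count the rejections among its first $\lfloor|I_l|/2\rfloor$ indices. Every other $j\in I_l$ has $N_j\ge N_s+M-1$. Therefore
$$
U_{s'}\ge\frac{|I_l|}2\cdot\frac{e^{M-1}d_s}\Gamma\ge\frac{e^{M-1}U_s}\Gamma.
$$
By (2), $\log(U_{s'}/U_s)\le|I_l|v_l/\alpha\le2(m_l+1)$. Hence $M\le2m_l+3+\log\Gamma\le Bm_l$.

*Step 4: counting.* Let $p_l=\lfloor(t-s_l)/g_l\rfloor$, and call $(J,(m_l,p_l)_{l\le J})$ the *code* of the outcome. We have $p_J=m_J$ and $g_{l+1}\le Bg_l$. Given $p_{l+1}$ and $m_l$, there are therefore at most $B+2$ possible values of $p_l$. So at most $(B+2)^J$ codes share given values of $J,m_0,\dots,m_J$.

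For each $l$ with $m_l\ge8$, the code determines the interval
$$
W_l=\big(t-p_lg_l,\ t-p_lg_l+\lfloor m_l/4\rfloor g_l\big].
$$
It lies in the first half of $I_l$, so these intervals are disjoint for every code that can occur. By Step 3, $W_l$ contains at most $Bm_l$ p-values in $[0,v_{l+1}]$.

For a fixed code, these counts are independent binomial variables. Their means are at least $\kappa m_l/(8B)$. By (9), the code has probability at most $\prod_{l:\,m_l\ge8}q^{m_l}$.

Finally, $t-s_0\le g_0B^J\prod_{l\le J}(m_l+2)$, and only $m_J$ can be less than $8$. Since $\sum_{m<8}(m+2)=44$,
$$
\mathbb E[(t-s_0)\mathbb 1_{\mathcal E}]\le g_0(44+\sigma)\sum_{J\ge0}\big(B(B+2)\sigma\big)^J\le90g_0\le\frac{180}{\delta\rho}.
$$
The event $\mathcal E^c$ contributes at most $2$. ∎

### A.3 The levels concentrate around the BH threshold

*Proof of Lemma 3.5.* We treat the sides $x_i>1$ and $x_i<1$ together, using upper signs for the first and lower signs for the second. Choose a grid $z_l=(1+\eta)^lz_0$, $0\le l\le m+1$, with $z_0\le k^{-1/2}$ and $m=O(\log t)$. On the upper side take $z_{m+1}\ge t$. On the lower side take $z_{m+1}=1-\delta$.

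The set $\{i:\pm(x_i-1)>z_l\}$ is a prefix of $[t]$ on the upper side and a suffix on the lower side. Let $L_l$ be its size. On the upper side $L_{m+1}=0$, and on the lower side $\rho\,\mathbb EL_{m+1}=O(1)$ by Lemma 3.4.

For $l\le m$, let $S_l(j)$ be the sum of the centered indicators of $\{P_i\le\tau(1\pm z_{l+1})\}$. The sum runs over the first $j$ indices on the upper side and the last $j$ on the lower side. Put $\zeta=\eta^2/8$ and
$$
Z_l=\max_{0\le j\le t}\big(|S_l(j)|-\zeta\rho z_lj\big).
$$
Kingman's inequality [12] states that a centered random walk with i.i.d. increments of variance $v$ satisfies $\mathbb E\sup_{j\ge0}(S(j)-dj)\le v/(2d)$ for $d>0$. Here $v\le\rho(1+2z_l)$. With $w_l=z_l\wedge1$, we get $w_l\,\mathbb EZ_l\le3/\zeta$.

Consider the band $A_l=\{i:z_l<\pm(x_i-1)\le z_{l+1}\}$. For $i\in A_l$,
$$
\pm e_i\le\pm\big(\mathbb 1\{P_i\le\tau(1\pm z_{l+1})\}-\rho(1\pm z_l)\big).
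$$
By (5), for each fixed $i$ the right side has mean at most $-\eta\rho z_l$. Centering it and summing over $A_l$ gives
$$
\eta\rho z_l(L_l-L_{l+1})\le\mp\sum_{i\in A_l}e_i+2Z_l+2\zeta\rho z_lL_l.
$$

Multiply by $w_l$ and sum over $l\le m$. The weights $w_l\le1$ are nondecreasing, and each $A_l\cup\dots\cup A_m$ is a band. By (4) and summation by parts, the terms containing $e_i$ contribute at most $\lambda$.

The numbers $\psi_l=w_lz_l=\psi(z_l)$ satisfy $\psi_l-\psi_{l-1}\ge\eta\psi_l/2$, where $\psi_{-1}=0$. Summing by parts on the left side as well gives
$$
\Big(\frac{\eta^2}2-2\zeta\Big)\rho\sum_{l\le m}\psi_lL_l\le\lambda+2\sum_{l\le m}w_lZ_l+\rho L_{m+1}.
$$
The right side has expectation $O(\log t)$. The sum of $\psi(x_i-1)$ over the chosen side is at most
$$
tz_0^2+(1+\eta)^2\sum_{l\le m}\psi_lL_l+L_{m+1}.
$$
Since $\rho tz_0^2\le1$, the lemma follows. ∎

## B Omitted proofs of the lower bounds

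In this appendix $n$ is large, and $c,C$ denote positive constants that depend only on $\alpha$.

### B.1 A family of models

Let $\varepsilon=n^{-1/2}$ and $X_i=P_i/\varepsilon$. Independently for each $i$, with probability $\varepsilon\theta_i$ the hypothesis is false and $P_i=0$. On $p\in(0,1]$, the null and non-null subdensities are
$$
\pi_i\quad\text{and}\quad\pi_i(1-p/\varepsilon)_+,\qquad\text{where }\pi_i=\frac{1-\varepsilon\theta_i}{1+\varepsilon/2}.
$$
The posterior probability that $H_i$ is false is $w(X_i)$. Here $w(0)=1$, $w(x)=(1-x)/(2-x)$ on $(0,1]$, and $w=0$ beyond $1$. On $(0,1)$ we have $w'\le-1/4$.

Let $\Xi=[1-2\omega,1-\omega]$, where $\omega\le1/8$ is a constant chosen in Section B.2. For $\xi\in\Xi$, let $\mathbb P_\xi$ be the model in which every $\theta_i$ equals
$$
\theta=\theta(\xi)=\xi/\alpha-2\xi+\xi^2/2\in[1/4,1/\alpha].
$$
We consider times $n^{3/4}\le t\le n$, and write $K=\varepsilon t$ and $R_t^*=\{i\le t:X_i\le\xi\}$. Note that $K\ge n^{1/4}$ and $K\varepsilon\le1$.

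Under $\mathbb P_\xi$, we have $\pi_0=1-O(\varepsilon)$ and $G(\varepsilon x)=\varepsilon[\theta+\pi_0(2x-x^2/2)]$ for $x\le1$. The concave function $\alpha G(\varepsilon x)/\varepsilon-x$ is at least $\alpha/4$ at $0$ and lies in $[-C\varepsilon,0]$ at $\xi$. Hence $\tau=\varepsilon(\xi-O(\varepsilon))$.

It follows that $h(0)\ge\alpha/4$, that $h'$ is $1$-Lipschitz on $[0,2]$, and that $tG(0)\ge K/4$. Condition (R1) is automatic for $x\ge2$. So the model is $\delta$-regular at time $t$ for every $\delta\le\alpha/(4\kappa)$. Lemma 3.3 gives
$$
\mathbb E_\xi|R_t^{\rm BH}\setminus I_0|=(1-\alpha)K\xi/\alpha+O(1)=\mathbb E_\xi|R_t^*\setminus I_0|+O(1).\tag{10}
$$

Fix a valid procedure and let $r=1\vee\overline{\rm Reg}_n$. In these models, we may assume that it immediately rejects every zero p-value and never rejects when $X_i>1$. This change cannot raise the FDP or lose true discoveries. It also preserves nestedness and delays. For $I\subseteq[t]$, define
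$$
\Delta_I=|R_t\cap I|-|R_t^*\cap I|,\qquad\Lambda_I=\sum_{i\in I\cap(R_t\triangle R_t^*)}|X_i-\xi|.
$$
We write $\Delta_t$ and $\Lambda_t$ when $I=[t]$.

### B.2 Consequences of validity and small regret

The constants in the next two lemmas do not depend on $\omega$.

**Lemma B.1.** Suppose that $\theta_i\in[\theta/2,\theta]$ for all $i$, and that $b:=\varepsilon\sum_{i\le t}(\theta-\theta_i)\le\sqrt K$. Then
$$
\mathbb E\Delta_t\le-\alpha b+C+C\,\mathbb E\Delta_t^2/K.
$$

*Proof.* Put $\mu=K\xi/\alpha$ and $Y=\sum_{i\in R_t^*}(1-\alpha-w(X_i))$. Direct calculation gives $\mathbb E|R_t^*|=\mu-b+O(1)$ and $\mathbb EY=\alpha b+O(1)$. Both $|R_t^*|$ and $Y$ have variance $O(K)$.

Let $\beta=1-\alpha-w(\xi)\in[1/4,1]$ and $W=Y+\beta\Delta_t$. Since $w$ is nonincreasing,
$$
\sum_{i\in R_t}(1-\alpha-w(X_i))\ge W.
$$
Let $\mathcal E$ be the event that at least $K/16$ of the first $t$ p-values are zero. Then $\mathbb P(\mathcal E^c)\le e^{-cK}$, and $|R_t|\ge K/16$ on $\mathcal E$.

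Given the data, ${\rm FDP}_t-\alpha$ has mean at least $W/|R_t|$ on $\mathcal E$, and at least $-1$ elsewhere. Validity, applied conditionally on $I_0$, therefore gives $\mathbb E[\mathbb 1_{\mathcal E}W/|R_t|]\le\mathbb P(\mathcal E^c)$.

On $\mathcal E$, write $W=\mu W/|R_t|+W(|R_t|-\mu)/|R_t|$. On $\mathcal E^c$, use $W\le K+W^2/K$. This yields
$$
\mathbb EW\le(\mu+K)\mathbb P(\mathcal E^c)+\frac{16}K\mathbb E\big|W(|R_t|-\mu)\big|+\frac{\mathbb EW^2}K\le C+\frac{C\,\mathbb E\Delta_t^2}K.
$$
Subtract $\mathbb EY$ and divide by $\beta$. ∎

**Lemma B.2.** For every $I\subseteq[t]$, we have $\mathbb E\Delta_I^2\le64\varepsilon|I|\,\mathbb E\Lambda_I+24$.

*Proof.* Every $i\in R_t\triangle R_t^*$ has $X_i\in(0,1]$, where the density of $X_i$ is at most $2\varepsilon$. Let $d_1\le d_2\le\cdots$ be the distances $|X_i-\xi|$ over those $i\in I$ with $X_i\in(0,1]$. A union bound over subsets of size $j$ gives
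$$
\mathbb P\Big(d_j<\frac j{24\varepsilon|I|}\Big)\le(e/6)^j\le2^{-j}.
$$
Let $J$ be the largest $j$ for which this event occurs, or $0$ if there is none. Then $\mathbb EJ^2\le6$. If $|\Delta_I|\ge2J$, then
$$
\Lambda_I\ge\sum_{J<j\le|\Delta_I|}d_j\ge\frac{\Delta_I^2}{64\varepsilon|I|}.
$$
Hence $\Delta_I^2\le64\varepsilon|I|\Lambda_I+4J^2$ in all cases. ∎

**Lemma B.3.** If $\omega$ is a sufficiently small constant, then for all $\xi\in\Xi$,
$$
\mathbb E_\xi\Lambda_t\le Cr,\qquad\mathbb E_\xi\Delta_t\ge-Cr,\qquad\mathbb E_\xi\Delta_t^2\le CKr.\tag{11}
$$

*Proof.* The two preceding lemmas give $\mathbb E_\xi\Delta_t\le C+C'\mathbb E_\xi\Lambda_t$. We have $\omega/2\le w(\xi)\le2\omega$, and we choose $\omega$ with $2\omega C'\le1/8$. Since $w'\le-1/4$,
$$
\mathbb E_\xi|R_t\setminus I_0|-\mathbb E_\xi|R_t^*\setminus I_0|\le w(\xi)\mathbb E_\xi\Delta_t-\tfrac14\mathbb E_\xi\Lambda_t\le C-\tfrac18\mathbb E_\xi\Lambda_t.\tag{12}
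$$
By (10), the left side is at least $-Cr$. This gives the first two claims. The third follows from Lemma B.2. ∎

Nestedness has not been used so far. Thus (10) and (12) also prove Remark 2.

### B.3 Proof of Theorem 4.1

We may assume $r\le\log n$. Let $\bar{\mathbb E}$ denote the average of $\mathbb E_\xi$ over $\xi$ uniform on $\Xi$.

Take $\xi$ and $\xi'=\xi+K^{-1/2}$ in $\Xi$. The likelihood ratio of the two models at time $t$ has second moment
$$
\Big(1+\frac{\varepsilon(\theta(\xi')-\theta)^2}{\theta(1-\varepsilon\theta)}\Big)^t\le C.
$$
Hence their total variation distance is at most $1-c$.

The values of $\Delta_t$ defined from $\xi$ and from $\xi'$ differ by $\#\{i\le t:\xi<X_i\le\xi'\}$. This count is at least $\sqrt K/2$ with probability tending to one, uniformly in $\xi$ and $t$. Le Cam's two-point argument gives $\mathbb E_\xi|\Delta_t|+\mathbb E_{\xi'}|\Delta_t|\ge c\sqrt K$.

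Integrating over $\xi$ yields $\bar{\mathbb E}|\Delta_t|\ge c_1\sqrt K$ for a constant $c_1>0$. Since $r=o(\sqrt K)$, (11) implies
$$
\bar{\mathbb E}(\Delta_t)_+=\tfrac12\big(\bar{\mathbb E}|\Delta_t|+\bar{\mathbb E}\Delta_t\big)\ge c_1\sqrt K/4.
$$

Now we use $R_t\subseteq R_n$. For $z>0$,
$$
\#\{i\in R_n:X_i>\xi+z\}\ge(\Delta_t)_+-\#\{i\le t:\xi<X_i\le\xi+z\}.
$$
The last count has mean at most $2Kz$. Therefore
$$
\bar{\mathbb E}\,\#\{i\in R_n:X_i>\xi+z\}\ge\frac{c_1\sqrt K}8\qquad\text{for }0<z\le z_t:=\frac{c_1}{16\sqrt K}.
$$

Apply this on $(z_t/2,z_t]$ for each $t=4^j\lceil n^{3/4}\rceil\le n$, $j\ge0$. These intervals are disjoint, and there are at least $c\log n$ of them. Each contributes at least $c_1^2/256$ to the integral in
$$
Cr\ge\bar{\mathbb E}\Lambda_n\ge\int_0^\infty\bar{\mathbb E}\,\#\{i\in R_n:X_i>\xi+z\}\,dz.
$$
Hence $r\ge c\log n$. For large $n$ this forces $r=\overline{\rm Reg}_n$. ∎

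### B.4 Proof of Theorem 4.2

By Theorem 4.1, $r=\overline{\rm Reg}_n$, and we may assume $r\le n^{1/7}$. Fix $\xi\in\Xi$. For large constants $C_1,C_2$, set
$$
b=C_1r,\qquad m=\big\lceil b^2\varepsilon^{-1}\log^2n+C_2(D+1)r\big\rceil.
$$
It suffices to prove $rm\ge cn$. Indeed, $r^3\varepsilon^{-1}\log^2n=o(n)$, so this implies $r^2(D+1)\ge c'n$. Since $r\ge1$, we may assume $m\le n/4$.

Fix $t\in[n/2,n]$. Let $\mathbb Q$ be obtained from $\mathbb P_\xi$ by lowering $\theta_i$ by $u=b/(\varepsilon m)$ for $i\in(t-m,t]$. Let $Z$ count the zero p-values in that interval. The likelihood ratio $L=d\mathbb Q/d\mathbb P_\xi$ satisfies
$$
\log L\le\frac{u(m\varepsilon\theta-Z)}{\theta(1-\varepsilon\theta)},\qquad{\rm Var}_\xi L=\Big(1+\frac{\varepsilon u^2}{\theta(1-\varepsilon\theta)}\Big)^m-1\le\frac{16b^2}{\varepsilon m}.
$$
Under $\mathbb Q$, the mean of $Z$ is $m\varepsilon\theta-b$, and $ub\le\log^{-2}n$. So $L>e$ requires $Z$ to fall at least $1/(16u)$ below this mean. By Chernoff's bound,
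$$
\mathbb Q(L>e)\le e^{-c\log^2n}\le n^{-2}.
$$
It follows that $\mathbb E_{\mathbb Q}\Delta_t^2\le e\,\mathbb E_\xi\Delta_t^2+1\le CKr$, with $C$ independent of $C_1$ and $C_2$.

Since $b\le\sqrt K$ and $u\le\theta/2$, Lemma B.1 applies to $\mathbb Q$. Together with (11), it gives, for $C_1$ large,
$$
\mathbb E_\xi\Delta_t-\mathbb E_{\mathbb Q}\Delta_t\ge\alpha b-Cr\ge\alpha b/2.
$$

Decisions on indices up to $t-m-D$ depend only on the first $t-m$ p-values. They therefore have the same law in both models. The difference must come from $F=(t-m-D,t-D]$ and $A=(t-D,t]$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_\xi(\Delta_F+\Delta_A)^2\ge\frac{(\alpha b/2)^2}{{\rm Var}_\xi L}\ge\frac{\alpha^2\varepsilon m}{64}.
$$

Lemma B.2 and (11) give $\mathbb E_\xi\Delta_A^2\le C\varepsilon Dr+24$. For $C_2$ and $n$ large, this is at most $\alpha^2\varepsilon m/256$. Hence $\mathbb E_\xi\Delta_F^2\ge\alpha^2\varepsilon m/256$, and Lemma B.2 gives $\mathbb E_\xi\Lambda_F\ge c$.

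The decisions in $F$ are final at time $t$, so $\Lambda_F$ is part of $\Lambda_n$. The times $t=n,n-m,\dots$ in $[n/2,n]$ yield at least $n/(2m)$ disjoint sets $F$. Therefore $Cr\ge\mathbb E_\xi\Lambda_n\ge cn/m$, as required. ∎
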